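\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\SW}{\operatorname{SW}}
\newcommand{\AS}{\operatorname{AS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Dist}{\textnormal{\textsc{SW-Dist}}}
\newcommand{\Given}[1]{\textnormal{\textsc{SWM-Prob}}$(W,#1)$}
\newcommand{\Exists}[1]{\textnormal{\textsc{ExistsSWM-Prob}}$(#1)$}

\begin{document}
\title{Short Proofs for Welfare Maximization\\ with Uncertain Approval Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Welfare Maximization with Uncertain Ballots}
\institute{}
\maketitle

\begin{abstract}
Aziz, Guo, Kagita, Rastegari and Suzuki studied the complexity of maximizing
social welfare in committee elections with random approval ballots. We give
short, self-contained proofs of their classification for the Lottery and
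Candidate Probability models. The largest simplification concerns committees
that are optimal with probability one. If such a committee exists, then every
committee of maximum expected welfare is one, so sorting by expected score
replaces a dominance graph and its case analysis. One lemma yields all three
algorithms that compute probabilities, and each of the two hardness reductions
for the Lottery model rests on a single identity.
\keywords{Committee Voting \and Random Ballots \and Computational Complexity}
\end{abstract}

\section{Introduction}

In an approval election, each voter names the candidates she finds acceptable.
The social welfare of a committee is the total number of approvals that its
members receive. When the ballots are known, a committee of size $k$ that is
\emph{social welfare maximizing} (SWM) can be found by sorting the candidates.

When the ballots are only predicted, being SWM becomes a random event. Aziz et
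al.~\cite{AGK25} analyze this event mainly in two models. The \emph{Lottery
model} lets each voter independently draw her ballot from a given list. The
\emph{Candidate Probability model} tosses an independent biased coin for each
pair of a voter and a candidate. Both describe exponentially many profiles with
a short input, and the questions are these:
\begin{quote}
\emph{What is the law of a committee's welfare? Is a given committee SWM with
probability at least $p$? Is any committee?}
\end{quote}
The three problems are called \Dist, \Given{p} and \Exists{p}.

\subsection{Our Results}

The main result of~\cite{AGK25} is a complexity classification, stated there as
Theorems~1--7 and collected in their Table~1. We prove all of it, together with
their Theorem~8 and their \#P-completeness corollary; see
Table~\ref{tab:results}. No result of~\cite{AGK25} is assumed. The only outside
facts used are the hardness of \textsc{Clique} and of standard versions of
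\textsc{3Sat}.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lllll}
\toprule
\textbf{Problem} & \textbf{Model} & \textbf{Complexity} & \textbf{Here}
 & \textbf{In \cite{AGK25}}\\
\midrule
\Dist & both & in P & Thm.~\ref{thm:dist} & Thms.~1, 2\\
\midrule
\Given{p} & Lottery & NP-hard, even for $k=1$ & Thm.~\ref{thm:sat} & Thm.~3\\
\Given{1} & Lottery & in P & Thm.~\ref{thm:test} & Thm.~4\\
\Given{p} & Candidate Prob. & in P & Thm.~\ref{thm:prob} & Thm.~5\\
\midrule
\Exists{p} & Lottery & NP-hard, even for one voter & Thm.~\ref{thm:clique}
 & Thm.~6\\
\Exists{1} & both & in P & Thm.~\ref{thm:exists} & Thms.~7, 8\\
\bottomrule
\end{tabular}
\smallskip
\caption{The classification of Aziz et al.\ and where each part is proved.}
\label{tab:results}
\end{table}

The most involved argument in~\cite{AGK25} is the one for \Exists{1} in the
Lottery model. It builds a dominance graph with a tie-breaking rule, proves a
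lemma about incomparable candidates, repeatedly extracts vertices of indegree
zero, and excludes two cases by contradiction. The Candidate Probability model
receives a second algorithm and a second proof. We replace all of this by the
fact that a nonnegative random variable with nonpositive mean is zero
(Lemma~\ref{lem:mean}).

For \Given{p} in the Lottery model, the original proof passes from
\textsc{Exact Cover by 3-Sets} to a possibility problem and then to the
threshold problem, and returns to the construction to count solutions. We give
an election in which a fixed committee is SWM exactly when a random assignment
satisfies a formula. NP-hardness and \#P-hardness follow together. The ballot
size needed for NP-hardness also drops from three to two.

To compute probabilities, Aziz et al.\ use two dynamic programs and a
calculation that conditions on the lowest score in the committee. We use one
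dynamic program (Lemma~\ref{lem:scan}), and each application only says which
counters to keep. For \Given{p} this costs a larger polynomial running time than
their formula does.

Theorems~\ref{thm:test} and~\ref{thm:clique} keep the ideas of~\cite{AGK25} but
need no case distinctions. Section~\ref{sec:robust} adds brief versions of their
two proofs about robustness, which lie outside the classification.

\subsection{Related Work}

The probabilistic models come from Aziz et al.~\cite{AKRS24}, who use them to
study justified representation. Imber et al.~\cite{IIBK22} ask whether a given
committee wins in some, or in every, completion of a partial approval profile.
We know of no other proof of the classification of~\cite{AGK25} as a whole. The
tools below are all familiar, and our contribution is to show that they suffice.

Lemma~\ref{lem:mean} is a probabilistic form of a principle from min-max regret
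optimization. Optimizing for the midpoint of interval data approximates the
least possible regret within a factor of two, as shown by Kasperski and
Zieli\'nski~\cite{KZ06}. The average of finitely many scenarios has a similar
multiplicative guarantee; see Aissi et al.~\cite{ABV09}. In particular, both
methods find a solution of zero regret whenever there is one.

Konczak and Lang~\cite{KL05} and Xia and Conitzer~\cite{XC11} test for necessary
winners by optimizing a pairwise score difference one voter at a time, as
Theorem~\ref{thm:test} does. Reductions from \textsc{3Sat} are common for
possibility problems in voting~\cite{AKRS24,DM18,XC11}, and Dey and
Misra~\cite{DM18} use clause candidates and the same bounded-occurrence version
that we use. Hazon et al.~\cite{HAKW12} give dynamic programs and \#P-hardness
results for lotteries over rankings. Closest to Theorem~\ref{thm:sat} is a
reduction of Imber and Kimelfeld~\cite[Theorem~3]{IK21}, in which coin-tossing
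voters play against a candidate of fixed score. It counts matchings, and already
gives \#P-hardness in the Lottery model if an absent voter is read as casting an
empty ballot. Finally, Lemma~\ref{lem:scan} is the textbook forward computation
for a Markov chain.

\section{Preliminaries}

We follow the notation of~\cite{AGK25}. Write $[t]=\{1,\dots,t\}$, and let
$\I[\cdot]$ denote an indicator. The voters are $V=[n]$, the candidates are
$C=[m]$, and a \emph{committee} is a set of exactly $k$ candidates, where
$1\le k\le m$. A \emph{profile} gives each voter $i$ a \emph{ballot}
$A_i\subseteq C$. Approval scores and social welfare are
\[
\AS(c)=\sum_{i\in V}\I[c\in A_i],
\qquad
\SW(W)=\sum_{c\in W}\AS(c)=\sum_{i\in V}|W\cap A_i|.
\]
A committee is SWM if no committee has larger welfare. Thus
\begin{equation}\label{eq:swap}
W\text{ is SWM}
\iff
\AS(c)\ge\AS(d)\ \text{ for all } c\in W \text{ and } d\in C\setminus W.
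\end{equation}
Indeed, a violating pair gives an improving swap, and every other committee
arises from $W$ by swapping members of $W$ for non-members.

\subsection{Models of Uncertainty}

The profile is random, so $\AS(c)$ and $\SW(W)$ are random variables. A profile
or ballot is \emph{plausible} if it has positive probability. All probabilities
in the input are rational numbers written in binary.
\begin{enumerate}
\item \textbf{Lottery model.} The ballots $A_1,\dots,A_n$ are independent. The
input lists each voter's plausible ballots with their probabilities.
\item \textbf{Candidate Probability model.} The $nm$ bits $\I[c\in A_i]$ are
independent. The input lists their means $p_{i,c}$. The \textbf{3VA model} is
the case in which every $p_{i,c}$ lies in $\{0,\frac12,1\}$.
\end{enumerate}

\subsection{Computational Problems}

Each problem receives a distribution in one of these models and the size $k$.
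\begin{itemize}
\item \Dist: given a committee $W$, compute $\Pr[\SW(W)=\tau]$ for
$\tau=0,\dots,nk$.
\item \Given{p}: given $W$ and $p\in[0,1]$, is $\Pr[W\text{ is SWM}]\ge p$?
\item \Exists{p}: given $p\in[0,1]$, is $\Pr[W\text{ is SWM}]\ge p$ for some
committee $W$?
\end{itemize}
A committee is \emph{necessarily SWM} if it is SWM with probability one, that
is, in every plausible profile.

\section{Distribution of Social Welfare}

If a quantity can be evaluated in one pass over independent inputs with a few
counters, then its distribution is easy to compute.

\begin{lemma}\label{lem:scan}
Let $Y_1,\dots,Y_N$ be independent random variables with explicitly listed
rational distributions. Suppose that a procedure starts in a fixed state $Q_0$
and sets $Q_j=f_j(Q_{j-1},Y_j)$ for $j=1,\dots,N$. If there are polynomially many
states and the updates take polynomial time, then the distribution of $Q_N$ is
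computable in polynomial time.
\end{lemma}

\begin{proof}
The state $Q_{j-1}$ is determined by $Y_1,\dots,Y_{j-1}$, so it is independent of
$Y_j$. Hence we can compute the distributions one after another by
\[
\Pr[Q_j=q']=\sum_{(q,y):\,f_j(q,y)=q'}\Pr[Q_{j-1}=q]\,\Pr[Y_j=y].
\]
These numbers lie in $[0,1]$ and have the product of the input denominators as a
common denominator, so their bit length is polynomial. \qed
\end{proof}

\begin{theorem}\label{thm:dist}
\Dist{} has a polynomial-time algorithm in both the Lottery model and the
Candidate Probability model.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:scan} with a running total in $\{0,\dots,nk\}$ as the state.
In the Lottery model, read each ballot $A_i$ and add $|W\cap A_i|$. In the
Candidate Probability model, read and add each bit $\I[c\in A_i]$ with $c\in W$.
\qed
\end{proof}

\section{Probability that a Given Committee is SWM}

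We start with hardness in the Lottery model. By a \emph{3CNF formula} we mean a
conjunction of clauses, each consisting of three literals on distinct variables.
Deciding whether such a formula is satisfiable is NP-complete~\cite{GJ79}, even
if every literal occurs exactly twice~\cite{BKS03,DD21}. Counting the satisfying
assignments of a general 3CNF formula is \#P-complete~\cite{Val79}.

\begin{theorem}\label{thm:sat}
In the Lottery model with $k=1$, \Given{p} is NP-hard and computing
$\Pr[W\text{ is SWM}]$ is \#P-hard. The NP-hardness holds even if every
plausible ballot has at most two candidates.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3CNF formula with $v$ variables. The candidates are its
clauses and one further candidate $w$. Two voters always cast the ballot $\{w\}$.
Each variable also has a voter, who sets that variable by a fair coin and
approves the clauses in which it thereby gives a false literal.

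The score of $w$ is $2$, and the score of a clause is its number of false
literals. A clause therefore beats $w$ exactly when it is unsatisfied, and so
\[
\Pr[\{w\}\text{ is SWM}]
=2^{-v}\cdot\#\{\text{satisfying assignments of }\varphi\}.
\]
This gives \#P-hardness, and the threshold $p=2^{-v}$ gives NP-hardness. If every
literal occurs twice, no ballot has more than two candidates. \qed
\end{proof}

\begin{remark}
The two accompanying completeness statements of~\cite{AGK25} follow. Deciding
whether $\Pr[W\text{ is SWM}]>0$ is NP-complete, since a plausible profile
satisfying~\eqref{eq:swap} is a certificate. Computing the probability is
\#P-complete after the usual scaling to an integer. To see this, let $D$ be the
product of the input denominators and draw each ballot using a uniform element
of $[D]$. Then $D^n\Pr[W\text{ is SWM}]$ counts the tuples in $[D]^n$ whose
profile satisfies~\eqref{eq:swap}.\footnote{The introduction of~\cite{AGK25}
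calls the threshold problem NP-complete, while its theorem and table assert
NP-hardness. Membership in NP would let an NP oracle count satisfying
assignments by binary search on $p$, so it is not to be expected.}
\end{remark}

For $p=1$, the inequalities in~\eqref{eq:swap} can be checked separately.

\begin{theorem}\label{thm:test}
\Given{1} has a polynomial-time algorithm in the Lottery model.
\end{theorem}

\begin{proof}
Let $\mathcal S_i$ be the list of plausible ballots of voter $i$. By
independence, every choice of one ballot from each list is a plausible profile.
The least plausible value of $\AS(c)-\AS(d)$ is therefore
\[
\sum_{i\in V}\ \min_{S\in\mathcal S_i}\bigl(\I[c\in S]-\I[d\in S]\bigr).
\]
By~\eqref{eq:swap}, $W$ is necessarily SWM exactly when this sum is nonnegative
for each of the $k(m-k)$ pairs with $c\in W$ and $d\notin W$. \qed
\end{proof}

In the Candidate Probability model, we may read the profile by candidates rather
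than by voters. This makes every threshold tractable.

\begin{theorem}\label{thm:prob}
In the Candidate Probability model, $\Pr[W\text{ is SWM}]$ can be computed, and
hence \Given{p} decided, in polynomial time.
\end{theorem}

\begin{proof}
Read the bits $\I[c\in A_i]$ one candidate at a time. Keep three counters in
$\{0,\dots,n\}$: the approvals seen so far for the current candidate, the lowest
score $a$ of a finished member of $W$ (initially $n$), and the highest score $b$
of a finished non-member (initially $0$). By~\eqref{eq:swap}, $W$ is SWM exactly
when $a\ge b$ at the end. There are $(n+1)^3$ states, so Lemma~\ref{lem:scan}
gives the probability of this event. \qed
\end{proof}

\section{Existence of a Committee that is Likely to be SWM}

Aziz et al.\ prove hardness by letting a single voter draw a set from an instance
of \textsc{Min-$r$-Union}. Taking the sets to be the edges of a graph removes the
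need to pad committees or compare set sizes. Recall that \textsc{Clique}, which
asks whether a graph has $k$ pairwise adjacent vertices, is
NP-complete~\cite{GJ79}.

\begin{theorem}\label{thm:clique}
\Exists{p} is NP-hard in the Lottery model, even with one voter whose plausible
ballots all have size two.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Clique} with vertex set $C$ and edge set $E$. We may
assume $k\ge2$ and $|E|\ge\binom k2$, since the other instances are trivial. The
voter approves the two ends of a uniformly random edge. The maximum welfare is
always $2$, so
\[
\Pr[W\text{ is SWM}]=\frac{|\{e\in E: e\subseteq W\}|}{|E|}.
\]
This reaches $p=\binom k2/|E|$ exactly when $W$ is a clique. \qed
\end{proof}

For $p=1$, it is enough to test one committee. The reason needs neither
independence nor any rule for breaking ties.

\begin{lemma}\label{lem:mean}
Fix any distribution over profiles. If some committee is necessarily SWM, then so
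is every committee of maximum expected welfare.
\end{lemma}

\begin{proof}
Let $W^*$ be necessarily SWM and let $W$ have maximum expected welfare. The
difference $\SW(W^*)-\SW(W)$ is nonnegative in every plausible profile, and its
mean is at most zero. It is therefore zero in every plausible profile. \qed
\end{proof}

\begin{theorem}\label{thm:exists}
In both the Lottery model and the Candidate Probability model, one can decide
\Exists{1} in polynomial time, and find a necessarily SWM committee if there is
one.
\end{theorem}

\begin{proof}
Compute the expected scores $\E[\AS(c)]=\sum_i\Pr[c\in A_i]$ from the input, and
let $W$ consist of $k$ candidates with the largest values. By linearity, $W$ has
maximum expected welfare. By Lemma~\ref{lem:mean}, the answer is yes exactly when
$W$ is necessarily SWM. Test this with Theorem~\ref{thm:test} in the Lottery
model and with Theorem~\ref{thm:prob} in the Candidate Probability model. \qed
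\end{proof}

This completes the proof of every entry of Table~\ref{tab:results}.

\section{Robustness}\label{sec:robust}

For completeness, we condense the proofs of Theorems~9 and~10 of~\cite{AGK25}.
The first no longer needs an auxiliary committee. The second uses their instance
unchanged. Let $Z=\max_{W'}\SW(W')$ be the optimal welfare in the realized
profile. For $\alpha,\beta\in(0,1]$, a committee $W$ is
\emph{$(\alpha,\beta)$-robust} if $\Pr[\SW(W)\ge\alpha Z]\ge\beta$.

\begin{theorem}
In the 3VA model, every committee $W$ of maximum expected welfare is
$(\frac12,\frac12)$-robust.
\end{theorem}

\begin{proof}
Every plausible profile has $\I[c\in A_i]\le 2p_{i,c}$. Summing gives
$\SW(W')\le2\,\E[\SW(W')]\le2\,\E[\SW(W)]$ for every committee $W'$, so
$Z/2\le\E[\SW(W)]$. Now $\SW(W)$ is a constant plus a sum of independent fair
bits. It is thus symmetric about its mean, and is at least that mean with
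probability at least $\frac12$. \qed
\end{proof}

\begin{theorem}
For all $\alpha,\beta\in(0,1]$, some instance of the Candidate Probability model
has no $(\alpha,\beta)$-robust committee.
\end{theorem}

\begin{proof}
Take $n=k=1$, set every approval probability to $q=\beta/2$, and choose $m$ with
$(1-q)^m<q$. The inequality $\SW(\{c\})\ge\alpha Z$ holds only if $c$ is approved
or nobody is. This has probability $q+(1-q)^m<\beta$. \qed
\end{proof}

\section{Conclusions}

The classification of Aziz et al.\ follows from a one-pass computation, a
voter-by-voter minimum, an averaging argument and two direct reductions. The
averaging argument also applies beyond approval voting. For any random objective
on a finite set of outcomes and scenarios, finding an outcome that is always
optimal reduces to maximizing the expectation and testing the result. The
argument says nothing about thresholds below one. In particular, we do not settle
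the question left open in~\cite{AGK25}, the complexity of \Exists{p} for general
$p$ in the Candidate Probability model.

\end{document}
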